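# How Much Bandwidth Is Inter-Operator Coordination Worth? Tight Bounds for Real-Time Video with Independent Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Operators that share spectrum can renegotiate in every scheduling period, or fix the sharing once. George and Joseph observed in simulations that the two choices give nearly the same Quality of Experience (QoE). We determine how much extra bandwidth static sharing needs to serve *every client* at least as well as a given dynamic policy, which may be clairvoyant. Timeslots are divisible, and an operator's clients have independent arrivals and channels with known, time-invariant laws. Our unit is a *packet*, the largest allocation that the dynamic policy makes to one client in one period.

If quality is concave with relative curvature at most 2, as logarithmic quality is, then one extra packet per operator and region preserves every client's QoE. If each client consumes a fixed combination of $J$ coupled resources, $J$ packets per operator suffice. Both constants are sharp.

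We then treat percentile guarantees, without convex relaxation. For $\delta\le 1/2$, an extra $(14\alpha+3\kappa)/\delta$ packets per operator and region preserve every client's QoE together with all its quality percentiles above level $\delta$. Here regions do not interfere, $\alpha\ge2$ bounds the relative curvature, and $\kappa$ is a regularity constant of the channel law, with $\kappa=1$ valid for Rayleigh fading. None of these bounds depends on the number of clients or operators. For small $\delta$, the order $(1+\kappa)/\delta$ is necessary even with two operators. With a two-valued channel, the requirement can grow as the square root of the number of clients.

**Index Terms**—Bandwidth sharing, Quality of Experience, real-time traffic, percentile guarantees, statistical multiplexing, resource augmentation

## I. Introduction

Video calls, cloud gaming and live streams produce packets that expire within tens of milliseconds. Such traffic cannot be buffered through a busy moment, so an operator gains by borrowing timeslots from a lightly loaded competitor. The cost is coordination. To follow the traffic, the operators must exchange their states and agree on a new split in every period.

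George and Joseph [1] reduce this cost by updating the split rarely, and they analyze their policy against the best *static* sharing. That benchmark is the right one only if static sharing is itself close to dynamic sharing. Their simulations suggest that it is, but they give no bound. The question is most delicate for the requirement that 95% of each client's packets reach a minimum quality, since this requirement is neither convex nor an average over clients.

The usual estimate is pessimistic. The load of $N$ independent clients fluctuates by about $\sqrt N$ packets, so an operator that cannot borrow appears to need a reserve of that order. We show that, under explicit conditions on the quality functions and channels, a local scheduler can absorb these fluctuations with a reserve that does not grow with $N$. No client loses anything in QoE or in its percentile guarantee.

### A. Main Contributions

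All results assume divisible timeslots and independent clients with known, time-invariant statistics. A *cell* is one operator's network in one region.

1. For concave quality functions of relative curvature at most 2, one extra packet per cell lets static sharing match the QoE of every client under any dynamic policy. For the logarithmic quality model of [1], static sharing with no extra bandwidth loses at most $1.25$ units of total QoE per cell (Theorem 1).
2. Under the same curvature condition, suppose that each client consumes a fixed combination of $J$ resources. Then $J$ extra packets per operator suffice, however many different combinations occur (Theorem 2).
3. Under curvature bound $\alpha$ and channel regularity $\kappa$, an extra $(14\alpha+3\kappa)/\delta$ packets per cell preserve each client's QoE and its whole quality distribution above level $\delta\le1/2$ (Theorem 3). This covers the constrained problem of [1] with its exact percentile constraint (Corollary 1).
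4. For the percentile constraint alone, channel regularity is unnecessary on average over the required level. If clients share a packet-size law with finite mean, the average cost is at most one mean packet (Theorem 4).
5. The constants $1$ and $J$ are sharp as the number of operators grows. For $\delta\le1/6$, the order $(1+\kappa)/\delta$ is necessary with two operators, and a two-valued channel can force order $\sqrt N$ (Theorem 5).

### B. Organization of the paper

Section II reviews earlier work, and Section III gives the model. Section IV defines the comparison between dynamic and static sharing. Section V presents the static policies and their guarantees. Section VI gives lower bounds, and Section VII concludes. The theorems are proved in the appendices.

## II. Related Work

### A. Static and dynamic sharing

George and Joseph study per-period sharing in [2] and infrequent updates in [1]. In network slicing, Caballero et al. [3] estimate the capacity that dynamic slicing saves under logarithmic utilities.

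Zheng et al. [4] show that, with Poisson populations and equal splitting, the mean reciprocal rate in a static slice is proportional to the load plus one. This is the closest precursor of Theorem 1(a), whose short proof rests on the same "plus one" effect. Their formulas compare three specific sharing rules and do not treat percentiles or coupled resources.

### B. Pooling with service levels

Inventory theory asks how much pooled stock is needed to meet individual service levels [5]–[7]. Jiang, Wang and Zhang [7] characterize optimal rationing for general service-level constraints. Zhong et al. [6] show that, for fill-rate constraints and independent, identically distributed demands, safety stock does not grow with the number of customers.

When all packets need the same number of timeslots, a percentile constraint is a fill-rate constraint, so [6] anticipates that special case of Theorem 3. With fading, the choice of which packets to sacrifice matters, and Theorem 5(c) shows that boundedness can fail.

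### C. Capacity constraints that hold in expectation

We compare each cell with a relaxation in which capacity is respected only on average. For unit demands and capacity $k$, the general rounding results of Yan [8] and Alaei [9] lose a fraction of order $1/\sqrt k$, which amounts to order $\sqrt k$ packets. Measuring the value of a complex scheme by what must be added to a simple one follows Bulow and Klemperer [10].

To our knowledge, a reserve independent of the population was not previously known for coupled resources, or for preserving the quality distributions of heterogeneous clients.

### D. Tools from earlier work

Appendix B uses the store-and-forward allocation [11], an integral representation of its normalizing constant [12], and the arrival identity of mean-value analysis [13]. Our additions are the choice of capacities and a coupling with the actual demands. Scheduling by channel rank is due to [14]. The rearrangement in Appendix C follows Dybvig's distributional pricing [15]. Appendix D resembles the completion-time bound of Eastman, Even and Isaacs [16].

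## III. System Model

We use the model of [1], with quality written as a function of delivered bits. Operators $i\in\mathcal O$ serve regions $r\in\mathcal R$. Each operator owns $T$ divisible timeslots per period in each region. Regions do not interfere, except in Section V-B.

| Notation | Description |
|---|---|
| $A_n,\ \rho_n$ | Arrival indicator of client $n$, and its mean |
| $c_n$ | Bits per timeslot for client $n$ |
| $\tau_n$ | Timeslots allotted to client $n$ |
| $Q_n$ | Quality of the packet of client $n$ |
| $S_r^{j\to i}$ | Timeslots of operator $j$ assigned to operator $i$ in region $r$ |
| $x$ | Mean usage of a cell under the dynamic policy |
| $d,\ \Delta$ | Packet size and extra bandwidth, in timeslots |

**Arrivals and channels:** In each period, client $n$ has a state $(A_n,c_n)$, where $A_n\in\{0,1\}$ has mean $\rho_n>0$ and $c_n>0$ has finite mean. The law of this state is known and is the same in every period. Within a period, the states of one operator's clients are independent. Dependence across periods and across operators is arbitrary. We write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on $A_n=1$.

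**Quality:** A packet must be served in the period of its arrival. Its quality is $Q_n=q_n(c_n\tau_n)$. The function $q_n$ is twice differentiable on $(0,\infty)$, with $q_n'>0$ and $q_n''\le0$. The value $q_n(0)$ is the limit at zero and may be $-\infty$.

For $\alpha\ge2$, the bound on relative curvature is

$$-y\,q_n''(y)\le\alpha\,q_n'(y)\qquad\text{for all } n \text{ and } y>0. \tag{$Q_\alpha$}$$

Both $\ln(a+y)$ and $-1/(a+y)$, for $a\ge0$, satisfy $(Q_2)$. Condition $(Q_\alpha)$ says that $y^\alpha q_n'(y)$ is nondecreasing. Integrating between $y$ and $y/t$ gives

$$q_n(y/t)\ \ge\ q_n(y)-y\,q_n'(y)\,\frac{t^{\alpha-1}-1}{\alpha-1}\qquad(y,t>0). \tag{1}$$

**Channel rank:** Let $\sigma(w)=e^w/(1+e^w)$, and let $\chi_n(w)$ be the $\sigma(w)$-quantile of $c_n$ under $\mathbb P_n$. All quantile functions are left-continuous. On observing $c_n$, the operator can compute a *rank* $W_n$ with distribution function $\sigma$ and $c_n=\chi_n(W_n)$, randomizing independently at atoms.

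The regularity condition used in Theorem 3 is

$$\ln\chi_n\ \text{ is $\kappa$-Lipschitz for all } n. \tag{$F_\kappa$}$$

Constant channels satisfy $(F_0)$. Under Rayleigh fading, the corresponding quantile of the signal-to-noise ratio is proportional to $\ln(1+e^w)$, whose logarithmic derivative is at most 1. Hence $(F_1)$ holds whenever $c_n$ is a positive, increasing, concave function of that ratio, such as the Shannon rate.

### A. Bandwidth Sharing Model

In every period, $\tau_n\ge0$, with $\tau_n=0$ if $A_n=0$, and

$$S_r^{j\to i}\ge0,\qquad \sum_{i}S_r^{j\to i}\le T, \tag{2}$$

$$\sum_{n\text{ in cell }(i,r)}\tau_n\ \le\ \sum_j S_r^{j\to i}. \tag{3}$$

Fix any finite horizon. From now on, all variables refer to a uniformly random period, so expectations include time averages. Reciprocity between operators requires

$$\Big|\sum_r\mathbb E\big[S_r^{j\to i}-S_r^{i\to j}\big]\Big|\le\zeta^{(i,j)} \tag{4}$$

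for given tolerances $\zeta^{(i,j)}\ge0$.

## IV. Optimizing QoE with Dynamic and Static Sharing

The QoE of client $n$ is $\mathbb E_n[Q_n]$. The total QoE of a set of clients is $\sum_n\rho_n\mathbb E_n[Q_n]$. The problem posed in [1] is to maximize total QoE subject to the sharing constraints and

$$\mathbb P_n(Q_n\ge Q_{\min})\ge1-\delta\qquad\text{for every } n, \tag{5}$$

with $\delta=0.05$.

### A. Dynamic-sharing Policies

A *dynamic policy* is any choice of random variables satisfying (2)–(4). It may depend on the past, present and future states of all clients.

The policy has *packet size* $d$ if $\tau_n\le d$ for all $n$. It has *mean packet size* $d$ if it satisfies the weaker condition $\mathbb E_n[\tau_n\mid c_n]\le d$ for all $n$.

### B. Static-sharing Policies

A *static policy* uses constant sharing variables. Each operator schedules by a fixed, possibly randomized, rule that sees only the current states of its own clients. The operators therefore never communicate after the initial agreement.

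Giving cell $(i,r)$ an *extra* $\Delta$ timeslots means replacing its $T$ by $T+\Delta$ in (2). The channels and quality functions stay the same.

**Lemma 1.** *Given a dynamic policy, let $x=\sum_n\mathbb E[\tau_n]$ be the mean usage of a cell, and let $\Delta\ge0$ be the extra timeslots given to that cell. There is one static sharing, satisfying (4), that offers every cell at least its $x+\Delta$ timeslots in every period.*

*Proof.* Use $\mathbb E[S_r^{j\to i}]$ as the sharing, and add the extra timeslots of cell $(i,r)$ to $S_r^{i\to i}$. Take expectations in (2) and (3). The left side of (4) is unchanged. ∎

It remains to schedule each cell under a hard limit of $x+\Delta$ as well as the dynamic policy did with an average of $x$.

## V. Proposed Static Policies

### A. Proportional Scaling

Let $\xi_n=A_n\mathbb E_n[\tau_n\mid c_n]$ be the mean allocation that the dynamic policy makes to client $n$ in its current state. *Proportional scaling* divides the cell's timeslots in proportion to the $\xi_n$.

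**Theorem 1.** *Assume $(Q_2)$, and fix a dynamic policy.*

*(a) If it has mean packet size $d$, then a static policy with $d$ extra timeslots per cell gives every client at least the same QoE.*

*(b) If $y\,q_n'(y)\le1/\gamma$ for all $n$ and $y$, then a static policy with no extra timeslots loses at most $1/\gamma$ in the total QoE of each cell.*

The proof is in Appendix A. Part (b) needs no bound on packet size.

### B. Coupled Resources

A transmission may occupy several resources at once. For example, serving a client at a cell edge may require silence in neighboring regions.

To model this, regard $\mathcal R$ as a set of $J$ resources. Give each client a fixed vector $a_n\in\mathbb R_+^J$, normalized so that $\sum_r a_{n,r}=1$. Now $\tau_n$ is the client's total consumption, and (3) becomes

$$\sum_{n\text{ of operator }i}a_{n,r}\,\tau_n\le\sum_jS_r^{j\to i}\qquad\text{for all } i,r. \tag{6}$$

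Applying Theorem 1 separately to each distinct vector $a_n$ would cost one packet per vector, and there may be as many vectors as clients. The next theorem pays one packet per resource.

**Theorem 2.** *Assume $(Q_2)$ and replace (3) by (6). For every dynamic policy of mean packet size $d$, there is a static policy that gives every client at least the same QoE and uses extra amounts $\Delta_r^i\ge0$ with*

$$\sum_r\Delta_r^i=Jd\qquad\text{for each operator } i.$$

The proof is in Appendix B.

### C. Rank-Shift Scheduling

Proportional scaling can destroy a percentile guarantee. A client served at exactly $Q_{\min}$ falls below it whenever the cell is busier than usual. Our second policy reacts to congestion by treating every channel as if its rank were slightly lower.

Fix $\delta\in(0,1/2]$. Let $y_n(w)$ be the $\sigma(w)$-quantile, under $\mathbb P_n$, of the bits $c_n\tau_n$ delivered by the dynamic policy. Set

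$$w_0=\sigma^{-1}(\delta),\qquad g(w)=\min\{1,e^{2(w-w_0)}\},\qquad u_0=-\frac{\ln2}{\kappa+2\alpha-2}.$$

At *congestion level* $u$, client $n$ receives the following numbers of bits and timeslots:

$$Y_n(u)=y_n(W_n-u)\,\frac{g(W_n-u)}{g(W_n)},\qquad \tau_n(u)=\frac{A_nY_n(u)}{c_n}. \tag{7}$$

Both are nonincreasing and right-continuous in $u$, and tend to zero as $u\to\infty$. At $u=0$, the client has exactly its dynamic quality distribution. The factor involving $g$ also resizes the lowest-ranked packets, so the load responds to $u$ even where $y_n$ is flat.

> **Algorithm 1: Rank-Shift Scheduling (RSS)**
>
> **Input:** the channel laws, the functions $y_n$, and the capacity $x+\Delta$.
>
> In each period and each cell:
>
> STEP 1: Compute the rank $W_n$ of every client with a packet.
>
> STEP 2: Find the least $u\ge u_0$ with $\sum_n\tau_n(u)\le x+\Delta$.
>
> STEP 3: Allot $\tau_n(u)$ timeslots to client $n$.

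### D. Guarantee of RSS

**Theorem 3.** *In the model of Section III, assume $(Q_\alpha)$ and $(F_\kappa)$, and let $0<\delta\le1/2$. Fix a dynamic policy of packet size $d$, and run RSS with*

$$\Delta=\frac{14\alpha+3\kappa}{\delta}\,d$$

*extra timeslots per cell. Let $Q_n$ and $\widehat Q_n$ be the qualities under the dynamic policy and under RSS. For every client $n$ and every real $Q_0$,*

$$\mathbb E_n[\widehat Q_n]\ge\mathbb E_n[Q_n],\qquad \mathbb P_n(\widehat Q_n<Q_0)\le\max\{\delta,\ \mathbb P_n(Q_n<Q_0)\}. \tag{8}$$

The proof is in Appendix C. RSS depends on the quality functions only through $\alpha$. One scheduler therefore achieves (8) for all quality metrics satisfying $(Q_\alpha)$ simultaneously.

For the single threshold in (5), a conditional bound on packet size is enough.

**Corollary 1.** *Assume $(Q_\alpha)$, $(F_\kappa)$ and $0<\delta\le1/2$. Suppose that a dynamic policy satisfies (5) and*

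$$\mathbb E_n\big[\tau_n\mid c_n,\mathbf 1\{Q_n\ge Q_{\min}\}\big]\le d\qquad\text{for all } n.$$

*Then a static policy with $(14\alpha+3\kappa)d/\delta$ extra timeslots per cell satisfies (5) and gives every client at least the same QoE.*

No strict feasibility is required. In particular, the dynamic policy may be optimal and may meet (5) with equality.

### E. Arbitrary Channel Laws

A nonconstant channel with finitely many rates violates $(F_\kappa)$. For such channels we bound the cost of the percentile constraint alone, averaged over its level.

Suppose that client $n$ needs $b_n<\infty$ bits to reach $Q_{\min}$. Let $t_n(v)$ be the $v$-quantile of $b_n/c_n$ under $\mathbb P_n$. For a given cell, put

$$\bar t(v)=\max_n t_n(v),\qquad \bar d=\int_0^1\bar t(v)\,dv.$$

When the needs $b_n/c_n$ have a common law, $\bar d$ is the mean need of one packet.

**Theorem 4.** *In the model of Section III, consider a cell with $\bar d<\infty$. There is a function $\Delta(v)\ge0$ with $\int_0^1\Delta(v)\,dv=\bar d$ such that the following holds for each $v\in(0,1)$. If a dynamic policy achieves $\mathbb P_n(Q_n\ge Q_{\min})\ge v$ for all clients of the cell, then the static sharing of Lemma 1 with $\Delta(v)$ extra timeslots admits a scheduler that does too.*

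The proof is in Appendix D.

## VI. Performance Evaluation

### A. Lower Bounds

In the next theorem, extra timeslots are averaged over cells, so the static policy may distribute them as it wishes.

**Theorem 5.** *The following instances exist in the model of Section III.*

*(a) For every $J$ and $\varepsilon>0$, there is an instance with $J$ regions, constant channels and $(Q_2)$, and a dynamic policy of packet size $d$, whose total QoE no static policy attains with $(1-\varepsilon)d$ extra timeslots per cell.*

*(b) For every $\kappa\ge0$ and $0<\delta\le1/6$, there is an instance with two operators, $(Q_2)$ and $(F_\kappa)$, in which a dynamic policy of packet size $d=2$ satisfies (5). Every static policy satisfying (5) needs at least*

$$2^{-11}\,\frac{\max\{1,\kappa\}}{\delta}\,d$$

*extra timeslots per cell.*

*(c) For every $0<\delta\le1/6$ and infinitely many $N$, there is an instance with two operators, $N$ clients each and a two-valued channel, in which a dynamic policy of packet size 2 satisfies (5). Every static policy satisfying (5) needs at least $\sqrt N/64$ extra timeslots per cell.*

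The proof is in Appendix E. Part (a) shows that Theorems 1(a) and 2 are sharp. Part (b) shows that Theorem 3 has the right order in $\kappa$ and $\delta$ for fixed $\alpha$. Part (c) shows that it cannot hold for all channel laws.

### B. Size of the Bounds

The quality model simulated in [1] satisfies $(Q_2)$ and $y\,q'(y)\le1/0.8$. By Theorem 1(b), if the percentile constraint is set aside, giving up coordination costs at most $1.25$ units of QoE per cell. This is the loss summed over all clients of the cell, however many there are.

The constant in Theorem 3 is much larger. For Rayleigh fading, $\alpha=2$ and $\delta=0.05$, it is 620 packets. That theorem determines how the requirement scales, but its constant is too large for dimensioning a cell of 30 clients.

## VII. Conclusion

For independent clients with known, time-invariant statistics, per-period coordination can often be replaced by a reserve that does not grow with the population. Under relative curvature at most 2, the worst-case reserve for QoE is exactly one packet per resource. For fixed curvature and regular fading, the worst-case reserve for QoE together with percentiles above a small level $\delta$ has order $(1+\kappa)/\delta$ packets. For a discrete channel at an unfavorable level, it can grow as $\sqrt N$.

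Two questions remain open: the best constant in Theorem 3, and a percentile version of Theorem 2. Our bounds also do not cover load changes that affect many of an operator's clients together. Tracking such changes is a separate reason to update the sharing.

## Appendix A: Proof of Theorem 1

Fix a cell. The variables $\xi_n$ are independent, and $\sum_n\mathbb E\xi_n=x$. We may assume $x>0$. By concavity,

$$\mathbb E_n[q_n(c_n\xi_n)]\ge\mathbb E_n[Q_n]. \tag{9}$$

With capacity $x+\Delta$, proportional scaling gives a client with $\xi_n>0$ the allocation $\xi_n/t$, where $t=\sum_{n'}\xi_{n'}/(x+\Delta)$. Clients with $\xi_n=0$ receive zero. By independence,

$$\mathbb E[t\mid A_n,c_n]\le\frac{x+\xi_n}{x+\Delta}.$$

Apply (1) with $\alpha=2$ and $y=c_n\xi_n>0$:

$$\mathbb E[q_n(y/t)\mid A_n,c_n]\ \ge\ q_n(y)-y\,q_n'(y)\,\frac{\xi_n-\Delta}{x+\Delta}.$$

For (a), take $\Delta=d\ge\xi_n$ and use (9). For (b), take $\Delta=0$. Client $n$ then contributes at most $\mathbb E\xi_n/(\gamma x)$ to the loss in total QoE, and these terms sum to $1/\gamma$. ∎

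## Appendix B: Proof of Theorem 2

Vector inequalities are coordinatewise.

**Lemma 2.** *Let $\xi_n\in[0,1]$ be finitely many independent variables with means $\lambda_n$. Let $a_n\in\mathbb R_+^J$ have coordinate sum 1, and put $x=\sum_n\lambda_na_n$. There are a vector $C\ge x$ with $\sum_r(C_r-x_r)=J$, and positive factors $s_n$, each a function of $(\xi_{n'})_{n'\ne n}$ only, such that*

$$\sum_n\xi_ns_na_n\le C\ \text{ always},\qquad \mathbb E[1/s_n]\le1\ \text{ for every } n.$$

*Proof.* We may assume that all $\lambda_n>0$. Put $\lambda=\sum_n\lambda_n=\sum_rx_r$.

*Step 1: three relations.* For $C\in(0,\infty)^J$ and a vector $k=(k_n)$ of nonnegative integers with sum $|k|$, define

$$\Phi_C(k)=\int_{\mathbb R_+^J}\prod_n\langle p,a_n\rangle^{k_n}\,e^{-\langle p,C\rangle}\,dp,\qquad \pi_C(k)=-\nabla_C\ln\Phi_C(k).$$

Thus $\pi_C(k)>0$ is the mean of $p$ under the normalized integrand. With $e_n$ denoting a unit vector,

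$$\langle\pi_C(k),C\rangle=|k|+J, \tag{10}$$

$$\Phi_C(k+e_n)/\Phi_C(k)=\langle\pi_C(k),a_n\rangle, \tag{11}$$

$$\sum_{n:\,k_n>0}k_n\,a_n\,\Phi_C(k-e_n)\le C\,\Phi_C(k). \tag{12}$$

For (10), differentiate $\Phi_{tC}(k)=t^{-|k|-J}\Phi_C(k)$ at $t=1$. Identity (11) follows from the definition. Coordinate $r$ of (12) follows by integrating by parts in $p_r$ and discarding the nonpositive boundary term at $p_r=0$.

*Step 2: the capacities.* Let $P=(P_n)$ have independent Poisson coordinates with means $\lambda_n$. Set

$$\Psi(C)=\mathbb E\ln\Phi_C(P)+\sum_rC_r.$$

Substitute $p_r=z_r/C_r$ in the integral and expand the product. Every monomial of degree $|k|$ in independent unit exponentials has mean between $1$ and $|k|!$. Hence

$$(\max_rC_r)^{-|k|}\ \le\ \Phi_C(k)\prod_rC_r\ \le\ |k|!\,(\min_rC_r)^{-|k|}.$$

It follows that $\Psi$ is finite and

$$\Psi(C)\ge\sum_r(C_r-\ln C_r)-\lambda\ln\max_rC_r.$$

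The right side tends to infinity as $C$ leaves compact subsets of $(0,\infty)^J$. By (10), coordinate $r$ of $\pi_C(P)$ is at most $(|P|+J)/C_r$, so we may differentiate under the expectation.

Thus $\Psi$ has an interior minimizer $C$, at which

$$\mathbb E\,\pi_C(P)=(1,\dots,1). \tag{13}$$

Fix this $C$. Taking expectations in (10) gives $\sum_rC_r=\lambda+J$.

*Step 3: a coupling.* Given $\xi$, let the $I_n$ be independent Bernoulli variables with means $\xi_n$. Let the $M_n$ be independent of each other and of everything else, with

$$\mathbb P(M_n=j)=\frac{\mathbb P(\mathrm{Poi}(\lambda_n)=j)}{\lambda_n}\qquad(j\ge1),$$

and with the remaining mass at zero. This is a valid law because $1-e^{-\lambda_n}\le\lambda_n$. The variables $P_n=I_nM_n$ are independent Poisson variables with means $\lambda_n$, and

$$\mathbb E[P_n\mid\xi]=\xi_n. \tag{14}$$

Let $P^{(n)}$ be $P$ with coordinate $n$ replaced by a fresh Poisson variable of mean $\lambda_n$. Define

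$$s_n=\mathbb E\big[\,1/\langle\pi_C(P^{(n)}),a_n\rangle\ \big|\ \xi\,\big].$$

This does not depend on $\xi_n$. It is finite, because (11) and (12) bound the integrand by $\sum_rC_r$.

Since $j\,\mathbb P(M_n=j)=\mathbb P(\mathrm{Poi}(\lambda_n)=j-1)$, identity (11) gives

$$\mathbb E\Big[P_n\frac{\Phi_C(P-e_n)}{\Phi_C(P)}\ \Big|\ \xi\Big]=\xi_ns_n,$$

where the integrand is zero if $P_n=0$. Therefore (12) implies $\sum_n\xi_ns_na_n\le C$.

By Jensen's inequality and (13),

$$\mathbb E[1/s_n]\le\mathbb E\langle\pi_C(P^{(n)}),a_n\rangle=1.$$

In particular $\mathbb Es_n\ge1$. Since $s_n$ is independent of $\xi_n$, taking expectations in the capacity inequality gives $C\ge x$. ∎

To prove Theorem 2, measure resources in units of $d$. Apply Lemma 2 to each operator, with $\xi_n$ as in Section V-A, and take the extra amounts to be $C-x$. As in Lemma 1, the mean sharing together with these amounts supplies at least $C$.

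Allot $\xi_ns_n$ to client $n$. The factor $t=1/s_n$ is independent of that client's state and has mean at most 1. Inequalities (1) and (9) complete the proof. ∎

## Appendix C: Proof of Theorem 3

We first compare any monotone scheduler with a Gamma variable. We then bound a moment of the congestion level of RSS, and deduce (8) from that moment.

**Lemma 3.** *Let $\tau_n(\cdot)$ be finitely many independent random functions from $[u_0,\infty)$ to $[0,D]$ that are nonincreasing, right-continuous and tend to zero. Suppose that $B(u)=\sum_n\mathbb E\tau_n(u)$ is continuous. For an integer $k\ge1$, let*

$$U=\min\Big\{u\ge u_0:\ \sum_n\tau_n(u)\le(k+1)D\Big\}.$$

*Let $\Gamma_k$ be a sum of $k$ independent unit exponentials. If $\varphi$ is convex and nonincreasing on $(0,\infty)$ and constant on $[B(u_0),\infty)$, with $\varphi(0)=\varphi(0+)$, then*

$$\mathbb E\,\varphi(B(U))\le\mathbb E\,\varphi(D\Gamma_k).$$

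*Proof.* Scale so that $D=1$, and write $H(v)=\sum_n\tau_n(v)$. Fix $u\ge u_0$. Since $H$ is nonincreasing and right-continuous,

$$(H(u)-k)_+\ \ge\ \int_{(u,\infty)}\mathbf 1\{H(v)\ge k\}\,(-dH(v))\ \ge\ \sum_n\int_{(u,\infty)}\mathbf 1\{H(v)-\tau_n(v)\ge k\}\,(-d\tau_n(v)).$$

The last indicator is independent of the function $\tau_n$. Its mean is at least $\mathbb P(H(v)>k+1)=\mathbb P(U>v)$. Taking expectations, with $b=B(u)$, gives

$$\mathbb E(H(u)-k)_+\ \ge\ \int_u^\infty\mathbb P(U>v)\,(-dB(v))=\mathbb E(b-B(U))_+.$$

Now apply the coupling (14) to the variables $\tau_n(u)$. By Jensen's inequality,

$$\mathbb E(H(u)-k)_+\le\mathbb E(\mathrm{Poi}(b)-k)_+=\int_0^b\mathbb P(\mathrm{Poi}(t)\ge k)\,dt=\mathbb E(b-\Gamma_k)_+.$$

This proves the claim for every function $(b-\cdot)_+$ with $0<b\le B(u_0)$. Every admissible $\varphi$ is a constant plus a nonnegative mixture of these functions. ∎

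Now fix a cell, and let $B(u)=\sum_n\mathbb E\tau_n(u)$ for the functions in (7). If every $y_n$ vanishes identically, there is nothing to prove, so assume otherwise.

**Lemma 4.** *We have $B(0)\le x$, and $\tau_n(u)\le2d$ for $u\ge u_0$. The function $B$ is positive and continuously differentiable, and:*

*(i) $-B'(u)e^{(\kappa+2)u}$ is nondecreasing;*

*(ii) $-B'(u)e^{-u}$ is nonincreasing;*

*(iii) $-B'(u)\ge\delta B(u)$.*

*Proof.* Write $h_n=1/\chi_n$. The variables $y_n(W_n)$ and $h_n(W_n)$ have the laws of $c_n\tau_n$ and $1/c_n$, and they are oppositely ordered. Such a coupling minimizes the expected product. Hence $\mathbb E_n\tau_n(0)\le\mathbb E_n\tau_n$, and so $B(0)\le x$.

Since $c_n\tau_n\le d\,c_n$, the quantiles satisfy $y_nh_n\le d$. For $u\le0$, condition $(F_\kappa)$ and the definition of $g$ give

$$\tau_n(u)\le d\,e^{(\kappa+2)|u|}.$$

Thus $B$ is finite everywhere. Because $\alpha\ge2$, this bound is at most $2d$ at $u=u_0$.

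Put $f_n=h_n\sigma'/g$ and $L_n(w)=\int_w^\infty f_n$. The function $y_ng$ is nondecreasing and left-continuous, and it vanishes at $-\infty$. Write it as $y_n(w)g(w)=\nu_n((-\infty,w))$ for a measure $\nu_n$. Tonelli's theorem gives

$$B(u)=\sum_n\rho_n\int L_n(t+u)\,\nu_n(dt)=\int_u^\infty\sum_n\rho_n\int f_n(t+v)\,\nu_n(dt)\,dv. \tag{15}$$

The function $\ln f_n$ is Lipschitz. We have $(\ln h_n)'\in[-\kappa,0]$ almost everywhere, $(\ln\sigma')'=1-2\sigma$, and $w_0\le0$. Therefore, almost everywhere,

$$(\ln f_n)'\in[-\kappa-2,\,-1]\ \text{ on }(-\infty,w_0),\qquad(\ln f_n)'\in[-\kappa-1,\,1]\ \text{ on }(w_0,\infty).$$

So $f_n(w)e^{(\kappa+2)w}$ is nondecreasing and $f_n(w)e^{-w}$ is nonincreasing. The integrand in $v$ in (15) inherits both properties. It is consequently finite, positive and continuous, which proves the smoothness of $B$, (i) and (ii).

For (iii), it suffices by (15) to show $\delta L_n\le f_n$. If $w\ge w_0$, then

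$$L_n(w)\le h_n(w)(1-\sigma(w))=f_n(w)/\sigma(w)\le f_n(w)/\delta.$$

If $w<w_0$, then $f_n\le-f_n'$ almost everywhere on $(w,w_0)$, so

$$L_n(w)\le f_n(w)-f_n(w_0)+f_n(w_0)/\delta\le f_n(w)/\delta.\qquad∎$$

Define

$$\beta=2\alpha-2,\qquad \ell=2\beta+1,\qquad \mu=\Big\lceil\frac{7\alpha-6+1.5\kappa}{\delta}\Big\rceil,\qquad k=\Big\lceil\frac{x}{2d}\Big\rceil+\mu.$$

Since $7\alpha-6+1.5\kappa=\ell+1.5(\kappa+\beta)$ and $1/\ln2<1.5$, we have

$$\mu\delta\ge\ell+1/|u_0|\ge\ell+\kappa+2. \tag{16}$$

Also,

$$2d(k+2)\le x+\frac{14\alpha-12+3\kappa}{\delta}\,d+8d\le x+\Delta. \tag{17}$$

Let $U$ be as in Lemma 3, with this $k$ and $D=2d$.

**Lemma 5.** $\mathbb E\,e^{\ell U}\le1$.

*Proof.* The function $B$ decreases strictly to zero. Define $\varphi(B(u))=e^{\ell u}$ for $u\ge u_0$, and $\varphi(b)=e^{\ell u_0}$ for $b\ge B(u_0)$. By Lemma 4(ii) and $\ell\ge1$, $B$ is a convex decreasing function of $e^{\ell u}$. Its inverse is also convex and decreasing, so $\varphi$ is admissible in Lemma 3.

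Next,

$$e^{-\ell u}\,(B^{-\mu})'=\mu\,\big[-B'e^{(\kappa+2)u}\big]\,\big[Be^{\delta u}\big]^{-\mu-1}\,e^{((\mu+1)\delta-\kappa-2-\ell)u}.$$

The three variable factors are positive and nondecreasing, by Lemma 4(i), Lemma 4(iii) and (16) respectively. Hence $B^{-\mu}$ is a convex function of $e^{\ell u}$. Its tangent inequality at $u=0$ reads

$$\varphi(b)\le1+\theta\Big[\Big(\frac{B(0)}{b}\Big)^{\mu}-1\Big],\qquad\theta=\frac{\ell B(0)}{\mu|B'(0)|}, \tag{18}$$

for $0<b\le B(u_0)$. By Lemma 4(iii) and (16),

$$\theta\le\frac{\ell}{\mu\delta}\le\frac{\ell|u_0|}{1+\ell|u_0|}\le1-e^{\ell u_0}.$$

So (18) also holds for $b>B(u_0)$, where $\varphi(b)=e^{\ell u_0}\le1-\theta$.

Finally,

$$\mathbb E\,\Gamma_k^{-\mu}=\frac1{(k-1)\cdots(k-\mu)}\le(k-\mu)^{-\mu}\le\Big(\frac{2d}{B(0)}\Big)^{\mu}.$$

Lemma 3 and (18) now give $\mathbb Ee^{\ell U}=\mathbb E\varphi(B(U))\le\mathbb E\varphi(2d\Gamma_k)\le1$. ∎

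**Proof of Theorem 3.**

*Step 1: removing the client's own influence.* Fix a client $n$. Let $U^{(n)}$ be the value of $U$ after the function $\tau_n(\cdot)$ is replaced by an independent copy. It has the law of $U$ and is independent of the actual state and rank of client $n$.

At level $U^{(n)}$, the other clients use at most $2d(k+1)$ timeslots, and the actual client $n$ uses at most $2d$. By (17), RSS selects a level no greater than $U^{(n)}$. It therefore delivers at least $Y_n(U^{(n)})$ bits to client $n$.

Condition on $A_n=1$ and drop the index $n$. It suffices to prove (8) when the delivered bits are

$$\widehat Y=y(W')\,\frac{g(W')}{g(W)},\qquad W'=W-U,$$

with $U$ independent of $W$. Put $Z=e^U$. Lemma 5 and $U\ge u_0$ give

$$\mathbb EZ^\ell\le1,\qquad\mathbb EZ\le1,\qquad Z^\beta\ge1/2\ge1/\beta. \tag{19}$$

*Step 2: percentiles.* The map $z\mapsto ze^w/(1+ze^w)$ is increasing and concave. Hence

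$$\mathbb P(W'\le w)=\mathbb E\frac{Ze^w}{1+Ze^w}\le\sigma(w). \tag{20}$$

Thus $W'$ stochastically dominates $W$.

If $W'\ge w_0$, then $\widehat Y\ge y(W')$. So $q(\widehat Y)<Q_0$ forces $W'$ into

$$(-\infty,w_0)\ \cup\ \{w:q(y(w))<Q_0\}.$$

Both sets are downward closed, so their union is the larger of the two. By (20), the probability of this event is at most $\max\{\delta,\mathbb P(q(y(W))<Q_0)\}$. Since $q(y(W))$ has the dynamic quality distribution, this is the second inequality in (8).

*Step 3: QoE.* Put $t_w=g(w+U)/g(w)$. We claim that for every $w$,

$$\mathbb E\big[(t_w^{\alpha-1}-1)\,\sigma'(w+U)\big]\le0. \tag{21}$$

For $w\ge w_0$, this holds because $t_w\le1$. For $w<w_0$, we have $t_w^{\alpha-1}\le Z^\beta$. The ratio

$$\frac{\sigma'(w+U)}{\sigma'(w)}=\frac{Z}{(1-\sigma(w)+\sigma(w)Z)^2}$$

is at most $Z$ when $Z\ge1$, and at least $Z$ when $Z\le1$. So the left side of (21) is at most $\sigma'(w)\,\mathbb E[Z^{\beta+1}-Z]$.

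Whenever $z^\beta\ge1/\beta$,

$$z^{\beta+1}-z\le\frac\beta\ell\,(z^\ell-1).$$

Indeed, the right side minus the left vanishes at $z=1$ and has derivative $(\beta z^\beta-1)(z^\beta-1)$. Together with (19), this proves (21).

The positive part of $q(\widehat Y)$ is integrable, because $\widehat Y\le2d\,c_n$ and $q$ is concave. Substituting $w=W-U$ therefore gives

$$\mathbb E\,q(\widehat Y)=\int\mathbb E\big[q(y(w)/t_w)\,\sigma'(w+U)\big]\,dw.$$

By (1) and (21), the integrand is at least $q(y(w))\,\mathbb E\sigma'(w+U)$. The same holds trivially where $y(w)=0$. Using (20),

$$\mathbb E\,q(\widehat Y)\ge\mathbb E\,q(y(W'))\ge\mathbb E\,q(y(W)).$$

This is the first inequality in (8). ∎

**Proof of Corollary 1.** The argument above uses only the joint law of $(c_n,\tau_n)$ under each $\mathbb P_n$, the bound $\tau_n\le d$, and the mean usage $x$. Apply it with $\tau_n$ replaced by the conditional expectation in the corollary. This replacement preserves $x$, and by concavity it does not lower QoE. On the event $Q_n\ge Q_{\min}$, it still delivers enough bits to reach $Q_{\min}$. Now take $Q_0=Q_{\min}$ in (8). ∎

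## Appendix D: Proof of Theorem 4

A packet of client $n$ reaches $Q_{\min}$ only if $\tau_n\ge b_n/c_n$. The expectation of $b_n/c_n$ over an event of probability at least $v$ is at least $\int_0^vt_n$. Hence every policy that meets level $v$ has mean usage at least

$$X(v)=\sum_n\rho_n\int_0^vt_n(s)\,ds.$$

Write the need of an arriving packet as $t_n(V_n)$. The $V_n$ can be taken uniform on $(0,1)$, independent of each other and of the arrivals. Serve packets in increasing order of $V_n$ until the capacity $C$ runs out. An arriving packet of client $n$ is served if

$$t_n(V_n)+\sum_{n'\ne n}A_{n'}t_{n'}(V_{n'})\mathbf 1\{V_{n'}\le V_n\}\le C.$$

Let $V$ be a further independent uniform variable. For every $n$, the left side is stochastically dominated by

$$M=\bar t(V)+\sum_{n'}A_{n'}t_{n'}(V_{n'})\mathbf 1\{V_{n'}\le V\}.$$

So a capacity equal to the $v$-quantile $C(v)$ of $M$ meets level $v$ for all clients. In particular, $\Delta(v)=C(v)-X(v)$ is nonnegative. Since $x\ge X(v)$, Lemma 1 with $\Delta(v)$ extra timeslots supplies this capacity.

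Finally,

$$\int_0^1C(v)\,dv=\mathbb EM=\bar d+\int_0^1X(v)\,dv.\qquad∎$$

## Appendix E: Proof of Theorem 5

In all instances, the clients are independent and identical. With $m$ operators, a policy that pools the $mT$ timeslots of a region is implemented by setting $S_r^{j\to i}$ to $1/m$ times the usage of operator $i$. If the policy treats clients symmetrically, the left side of (4) is zero.

**Part (a).** Take $c_n=1$, $q_n(y)=-1/y$, and $N$ clients per cell with arrival probability $\rho$. Set $T=\lambda=N\rho$.

When $M$ clients in a region are active, the dynamic policy gives each $\min\{1,m\lambda/M\}$ timeslots, so $d=1$. As $m\to\infty$, we have $M/m\to\lambda$ in $L^2$. The total QoE per cell is therefore

$$-\tfrac1m\,\mathbb E\big[M\max\{1,M/(m\lambda)\}\big]=-\lambda-o(1).$$

A static cell of capacity $C$ does best by splitting equally. Its number of active clients has second moment $\lambda(\lambda+1-\rho)$, so its total QoE is at most $-\lambda(\lambda+1-\rho)/C$. The capacities average at most $\lambda+\Delta$. By convexity of $1/C$, matching the dynamic policy requires

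$$\frac{\lambda(\lambda+1-\rho)}{\lambda+\Delta}\le\lambda+o(1).$$

Thus $\Delta\ge1-\rho-o(1)$. Take $\rho<\varepsilon$ and $m$ large.

**Parts (b) and (c).** Take one region, $q_n(y)=\ln y$, $Q_{\min}=0$ and $\rho_n=1/2$. A packet of rank $w$ then needs $h(w)=1/\chi(w)$ timeslots. Set $h(w)=1$ for $w>w_0$. For $w\le w_0$, set

$$h(w)=\min\{2,e^{\kappa(w_0-w)}\}\ \text{ in (b)},\qquad h(w)=2\ \text{ in (c)}.$$

Condition $(F_\kappa)$ holds in (b). Put $\eta=\delta/\max\{1,\kappa\}$ in (b), and $\eta=0$ in (c). Since $\sigma'\le\delta$ to the left of $w_0$,

$$\mathbb P(W\le w_0,\ h(W)<2)\le\eta.$$

Let $C(N)$ be the infimum of the constant capacities with which a pool of $N$ clients can satisfy (5). Put $p=(1-\delta)/2$ and $R(N)=C(N)-Np$.

*Step 1: a lower bound on $R(N)$.* Let $G$ count the packets that need fewer than two timeslots. Let $G_0\sim\mathrm{Bin}(N,p)$ count those with rank above $w_0$. Then $G\ge G_0$ and $\mathbb E[G-G_0]\le N\eta/2$.

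With capacity $C$, the number $M$ of packets reaching $Q_{\min}$ satisfies $M+(M-G)_+\le C$. Hence $M\le C-\frac12(C-G)_+$. Constraint (5) requires $\mathbb EM\ge Np$, so $C\ge Np$ and

$$C-Np\ \ge\ \tfrac12\,\mathbb E(Np-G)_+\ \ge\ \tfrac14\,\mathbb E|G_0-Np|-N\eta/4.$$

Let $s^2=Np(1-p)\ge3N/16$. The fourth central moment of $G_0$ is $3s^4+s^2(1-6p(1-p))\le3s^4$. Hölder's inequality then gives $\mathbb E|G_0-Np|\ge s/\sqrt3\ge\sqrt N/4$. Therefore

$$R(N)\ge\frac{\sqrt N}{16}-\frac{N\eta}{4}. \tag{22}$$

*Step 2: $R(N)=o(N)$.* Fix $0<\varepsilon<\delta$. The packets with $\sigma(W)\ge\delta-\varepsilon$ need at most $N(p+\varepsilon)$ timeslots in expectation. They all fit in $N(p+2\varepsilon)$ timeslots with probability tending to one. Serving them whenever they fit satisfies (5) for large $N$.

*Step 3: two operators.* Define

$$\Lambda(N)=C(N)-\tfrac12C(2N)=R(N)-\tfrac12R(2N).$$

Give each of two operators $N$ clients, and take any $T>C(2N)/2$. A pooled policy then satisfies (5). We may truncate its allocations at 2 and symmetrize it by randomly relabeling the clients.

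A static policy needs at least $C(N)$ timeslots in each cell. Its average extra is therefore at least $C(N)-T$, which can be made arbitrarily close to $\Lambda(N)$.

By Step 2, the following series telescopes:

$$\sum_{j\ge0}2^{-j}\Lambda(2^jN)=R(N). \tag{23}$$

For (b), we have $\eta\le1/6$, so there is an integer $N$ with $\frac1{16\eta}\le\sqrt N\le\frac3{16\eta}$. For this $N$, inequality (22) gives $R(N)\ge\frac3{1024\eta}$. By (23), some $j$ satisfies

$$\Lambda(2^jN)>\frac1{1024\eta}=2^{-11}\,\frac{\max\{1,\kappa\}}{\delta}\,d,$$

where $d=2$.

For (c), inequality (22) gives $R(N)\ge\sqrt N/16$. If $\Lambda(N)\le\sqrt N/64$ held for all large $N$, then (23) would give

$$R(N)\le\frac{\sqrt N}{64\,(1-2^{-1/2})}<\frac{\sqrt N}{16}$$

for all large $N$, a contradiction. So $\Lambda(N)>\sqrt N/64$ for infinitely many $N$. ∎
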